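# A Sharp Threshold for Penalized Semidefinite Programming on Sparse Quadratically-Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized semidefinite programming (SDP) turns an almost feasible point of a non-convex quadratically-constrained quadratic program (QCQP) into a feasible one. The existing general guarantees are stated in the Euclidean norm, so the error they allow per constraint vanishes as the problem grows. We determine how much error per constraint can be tolerated in sparse problems. Suppose that neighborhoods in the graph of the $m$ constraints grow at rate $\lambda$ and that the Jacobian has condition number $\kappa$. Let
$$\gamma=\frac12-\frac{\ln\frac{\kappa+1}{\kappa-1}}{\ln\lambda}.$$
If $\gamma<0$, one penalized $2\times2$ SDP repairs all violations below a constant independent of $m$. If $\gamma>0$, it repairs violations of order $m^{-g}$ for every $g>\gamma$, while for every $g<\gamma$ the task is NP-hard. The cheapest penalized SDP therefore attains the best threshold and exponent of any polynomial-time method, unless P = NP. On graphs of subexponential growth, we also show that sequential penalization with one fixed parameter becomes feasible after a number of rounds independent of the problem size, under a Robinson-type condition. Finally, we give a near-global optimality guarantee on such graphs.

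**Keywords:** Semidefinite programming · Non-convex optimization · Sparse QCQP · Exact penalty · Computational threshold

## 1 Introduction

This paper concerns the recovery of feasible points for large, sparse, non-convex QCQPs. Such problems arise when physical laws are imposed on a network, as in power systems, or along a time horizon, as in bilinear control. Each constraint involves a few variables, while the number of constraints is very large. Deciding feasibility is NP-hard. SDP relaxations give lower bounds, but their solutions need not satisfy the original constraints.

Madani, Kheirandishfard, Lavaei and Atamtürk [1] proposed adding to the relaxation a linear penalty built from an initial point $\hat x$. They proved that the penalized $r\times r$ SDP returns a feasible point if the penalty parameter $\eta$ is large and the Euclidean distance from $\hat x$ to the feasible set is less than
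$$\Big[1+\binom{n-1}{r-1}\Big]^{-1}\frac{s}{2\|P\|_2}.$$
Here $n$ is the number of variables, $s$ is the least singular value of the Jacobian of the nearly binding constraints, and $\|P\|_2$ measures the quadratic terms. They also proposed a heuristic that repeatedly moves $\hat x$ to the last solution. They left open explicit bounds on $\eta$, and whether one value of $\eta$ serves all rounds.

A Euclidean hypothesis says little about large problems. If $s/\|P\|_2$ is constant and the error is spread evenly, the bound above allows an error per coordinate of order $n^{-3/2}$ for $r=2$ and $n^{-1/2}$ for $r=n$. Measurement noise and solver tolerances do not shrink with $n$. The question is therefore how large an error *in every constraint simultaneously* penalization can repair, and whether another method could repair more.

### 1.1 Contributions

We answer this question for sparse, well-conditioned QCQPs.

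- Theorem 1 gives an explicit tolerance and an explicit $\eta$ in terms of one series attached to the constraint graph. Theorem 2 shows that this series is the right quantity for every bounded-degree graph.
- Theorem 3, the main result, locates the threshold between constant and polynomially small tolerance, and determines the exponent above it. The penalized $2\times2$ SDP attains both, and improving either is NP-hard.
- Theorem 4 treats the sequential procedure of [1] on graphs of subexponential growth, such as grids and time horizons. If the linearized constraints are uniformly consistent along the iterates, one $\eta$ and one number of rounds suffice for all problem sizes.
- Theorem 5 constructs, on the same graphs, an initial point from which one round gives a feasible point that is nearly optimal among all points reachable by feasible paths of bounded length.

Euclidean neighborhoods of exactness are also obtained for the parabolic relaxation in [2] and for nearest-point problems in [3]. A Mangasarian–Fromovitz condition is used for penalized matrix inequalities in [4]. Kojima, Kim and Arima [5] derive exactness for sparse QCQPs from clique-wise subproblems. Tang et al. [6] pair exactness with hardness for quadratic programs on certain matrix manifolds. These works do not address the tolerance per constraint in a large coupled system.

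Several ingredients come from elsewhere. The rate $(\kappa-1)/(\kappa+1)$ appears in the decay bounds of Demko, Moss and Smith [7], and exponential weights go back to Combes and Thomas [8]. Shin, Anitescu and Zavala [9] prove decay of sensitivity near a given solution of a graph-structured nonlinear program. The role of subexponential growth in passing between norms is known in spectral theory [10]. Localized energies are used for extended gradient systems in [11]. Theorem 5 follows the decomposition approach of [12, 13]; compare [14], where feasibility is approximate. To our knowledge, the tightness bound, the matching hardness, and the size-independent analysis of the sequential procedure are new.

### 1.2 Notations

We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|_2$ for the spectral norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Indices $i,j$ refer to variables and $k,l$ to constraints. For $2\le r\le n$, $\mathcal C_r$ is the cone of symmetric matrices whose $r\times r$ principal submatrices are positive semidefinite. It contains the positive semidefinite cone and is invariant under $Y\mapsto DYD$ for diagonal $D$. Its members satisfy
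$$|Y_{ij}|\le (Y_{ii}+Y_{jj})/2. \tag{1}$$
We use the Schur test: a matrix whose absolute row and column sums are at most $h$ has spectral norm at most $h$. The distance between different components of a graph is infinite.

### 1.3 Outline

Section 2 fixes the setting. Section 3 states and proves the threshold results and then analyzes the sequential procedure. Section 4 treats near-global optimality, and Section 5 concludes.

## 2 Preliminaries

Consider the QCQP
$$\min_{x\in\mathbb R^n} q_0(x)\quad\text{s.t.}\quad q_k(x)\le0\ \ (k\in\mathcal I),\qquad q_k(x)=0\ \ (k\in\mathcal E), \tag{2}$$
where $q_k(x)=x^\top A_kx+2b_k^\top x+c_k$ and $A_k$ is symmetric. There are $m$ constraints, each containing at least one variable. Let $\mathcal F$ be the feasible set, $J(x)$ the Jacobian of the constraints, and $d_\infty(x)$ the sup-norm distance from $x$ to $\mathcal F$. A vector $\mu\in\mathbb R^m$ is *admissible* if $\mu_k\ge0$ for $k\in\mathcal I$.

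**Definition 1 (Violation).** Put $\varepsilon_k(x)=\max\{q_k(x),0\}$ for $k\in\mathcal I$ and $\varepsilon_k(x)=|q_k(x)|$ for $k\in\mathcal E$. The violation at $x$ is $\varepsilon(x)=\max_k\varepsilon_k(x)$.

**Definition 2 (Dependency Graph).** The dependency graph $\Gamma$ has the constraints as vertices. Two of them are adjacent if they contain a common variable. For $0<\theta<1$, let
$$Z_\Gamma(\theta)=\max_o\sum_k\theta^{2\,\mathrm{dist}(o,k)}.$$
The graph has *growth $(K,\lambda)$* if every ball of radius $t$ has at most $K\lambda^t$ vertices.

A graph of maximum degree $\Delta\ge3$ has growth $(3,\Delta-1)$.

**Definition 3 (Normalization).** The QCQP is *normalized at $x$* if, for every constraint $k$ and variable $i$, each of the following is at most one:
$$\sum_{i,j}|A_{k,ij}|,\quad \|\nabla q_k(x)\|_1,\quad \sum_{k\ne0}\sum_j|A_{k,ij}|,\quad \sum_{k\ne0}|\partial_iq_k(x)|,\quad \sum_j|A_{0,ij}|,\quad |\partial_iq_0(x)|.$$

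Normalization is achieved by dividing all functions by one common number. For bounded data and a bounded number of terms per constraint and per variable, that number does not depend on the problem size.

### 2.1 Convex relaxation

The $r\times r$ SDP relaxation replaces $xx^\top$ by a matrix $X$. We write it in terms of $Y=X-xx^\top$:
$$q_k(x)+\langle A_k,Y\rangle\le0\ \ (k\in\mathcal I),\qquad q_k(x)+\langle A_k,Y\rangle=0\ \ (k\in\mathcal E),\qquad Y\in\mathcal C_r. \tag{3}$$
The relaxed objective is $q_0(x)+\langle A_0,Y\rangle$. The problem is convex in $(x,X)$.

## 3 Penalized SDP

Given an initial point $\hat x$ and $\eta>0$, the penalized SDP of [1] is
$$\text{minimize}\quad q_0(x)+\langle A_0,Y\rangle+\eta\big(\operatorname{tr}Y+\|x-\hat x\|_2^2\big)\quad\text{subject to (3)}. \tag{4}$$
Its objective is linear in $(x,X)$. The penalization is *tight* if (4) has a unique solution and that solution has the form $(x^*,0)$. In that case $x^*$ is feasible, and it is the global minimizer of $q_0+\eta\|\cdot-\hat x\|_2^2$ over $\mathcal F$.

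### 3.1 Theoretical analysis

**Definition 4 (Regularity).** Let $\tau,s\in(0,1]$ and $\kappa>1$. Put
$$\mathcal B=\mathcal E\cup\{k\in\mathcal I:q_k(\hat x)\ge-\tau\}.$$
The point $\hat x$ is *$(\tau,s,\kappa)$-regular* if every $\nu$ supported on $\mathcal B$ satisfies $\|J(\hat x)^\top\nu\|_2\le\kappa s\|\nu\|_2$, and every admissible such $\nu$ also satisfies $\|J(\hat x)^\top\nu\|_2\ge s\|\nu\|_2$.

This is a quantitative Mangasarian–Fromovitz condition. If the gradients indexed by $\mathcal B$ are linearly independent, one can take $s$ and $\kappa$ to be their least singular value and a bound on their condition number. Throughout, we write
$$\rho=\frac{\kappa-1}{\kappa+1}.$$

**Theorem 1.** *Let the QCQP be normalized at a $(\tau,s,\kappa)$-regular point $\hat x$. Fix $\theta\in(\rho,1)$ and put*
$$\beta=s^2\,\frac{(1+\theta)^2-\kappa^2(1-\theta)^2}{4\theta}\in(0,1],\qquad \zeta=\min\{\beta\theta,\tau\},\qquad Z=Z_\Gamma(\theta).$$
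*If*
$$\varepsilon(\hat x)+\frac1\eta\le\frac{\beta\zeta}{100\sqrt Z}, \tag{5}$$
*then the penalization is tight for every $r\ge2$, and*
$$\|x^*-\hat x\|_\infty\le\frac{7\sqrt Z}{\beta}\Big(\varepsilon(\hat x)+\frac1\eta\Big).$$

Feasibility of the QCQP is part of the conclusion. Under linear independence, the hypotheses can be checked by a singular value computation and breadth-first search. The distance to $\mathcal F$ is not needed. Taking $q_0=0$ gives a condition under which the relaxation finds the nearest feasible point exactly.

The next theorem shows that the factor $\sqrt Z$ is necessary on every graph, apart from the difference between $\theta$ and $\rho$.

**Theorem 2.** *Let $\Gamma$ be a connected graph of maximum degree $\Delta\ge1$, let $\kappa>1$, and put $s=(1-\rho)/(1+\sqrt\Delta)$. There is an infeasible system of quadratic equations whose dependency graph is a subgraph of $\Gamma$, for which the origin is normalized and $(1,s,\kappa)$-regular, and for which $\varepsilon(0)\le Z_\Gamma(\rho)^{-1/2}$.*

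Thus a family of bounded-degree graphs admits a size-independent tolerance for all regularity parameters exactly when its balls grow subexponentially, uniformly over the family.

For exponential growth the answer depends on $\kappa$. Let $\mathcal Q(K,\lambda,\tau,s,\kappa)$ be the class of QCQPs whose dependency graph has growth $(K,\lambda)$, each given with a normalized, $(\tau,s,\kappa)$-regular point $\hat x$.

**Theorem 3.** *Fix $\lambda>1$ and $\kappa>1$, and let $\gamma=\frac12+\ln\rho/\ln\lambda$.*

*(a) Let $g\ge0$ and $g>\gamma$. For all $K,\tau,s$ there is $c>0$ such that the following holds on $\mathcal Q(K,\lambda,\tau,s,\kappa)$, for all $r\ge2$ and $\eta\ge m^g/c$. If $\varepsilon(\hat x)\le c\,m^{-g}$, the penalization is tight. If instead $d_\infty(\hat x)\le c\,m^{-g/2}$, one linear program produces an initial point for which it is tight.*

*(b) Let $g$ be rational with $0<g<\gamma$. There are $K,s$ such that, for rational instances in $\mathcal Q(K,\lambda,1,s,\kappa)$ with $\varepsilon(\hat x)\le m^{-g}$, it is NP-hard to distinguish*
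$$d_\infty(\hat x)\le m^{-g/2}\qquad\text{from}\qquad\mathcal F=\emptyset.$$
*Unless P = NP, no polynomial-time algorithm finds, in the first case, a point $x$ with $d_\infty(x)\le m^{-g/2}/8$.*

*In the hard instances, each constraint has boundedly many variables, each variable occurs in at most two constraints, and $J(\hat x)$ has full row rank. If $\lambda$ is an integer, $\Gamma$ has maximum degree at most $\lambda+1$.*

Part (a) allows $g=0$ exactly when $\lambda\rho^2<1$. If each constraint shares variables with at most $\Delta\ge3$ others, the threshold is therefore
$$\kappa_c(\Delta)=\frac{\sqrt{\Delta-1}+1}{\sqrt{\Delta-1}-1}.$$
Below it, a constant error in every constraint can be repaired. Above it, repair is NP-hard even when a feasible point lies at polynomially small distance.

### 3.2 Proof of theorems

Define
$$\mathcal L(x,\mu)=\frac{q_0(x)}\eta+\|x-\hat x\|_2^2+\sum_k\mu_kq_k(x),\qquad \Lambda=I+\frac{A_0}\eta+\sum_k\mu_kA_k.$$
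When $\Lambda\succ0$, let $x(\mu)$ be the minimizer of $\mathcal L(\cdot,\mu)$. The first lemma reduces tightness to a sup-norm bound on the multipliers.

**Lemma 1.** *Let the QCQP be normalized at $\hat x$, and let $\mu$ be admissible with $\|\mu\|_\infty+1/\eta\le1/2$. Then*
$$\langle\Lambda,Y\rangle\ge\tfrac12\operatorname{tr}Y\ \ (Y\in\mathcal C_r),\qquad \|x(\mu)-\hat x\|_\infty\le\|\mu\|_\infty+1/\eta. \tag{6}$$
*If also $x(\mu)\in\mathcal F$ and $\mu_kq_k(x(\mu))=0$ for all $k$, the penalization is tight with $x^*=x(\mu)$.*

*Proof.* The symmetric matrix $\Lambda-I$ has absolute row sums at most $1/2$. With (1), this gives the first inequality. It also gives $\|\Lambda^{-1}y\|_\infty\le2\|y\|_\infty$. The second inequality then follows from
$$2\Lambda(x(\mu)-\hat x)=-J(\hat x)^\top\mu-\nabla q_0(\hat x)/\eta.$$

For any $(x,Y)$ satisfying (3), the objective of (4) divided by $\eta$ is at least
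$$\mathcal L(x,\mu)+\langle\Lambda,Y\rangle\ge\mathcal L(x(\mu),\mu)+\tfrac12\|x-x(\mu)\|_2^2+\tfrac12\operatorname{tr}Y.$$
Under the additional hypotheses, $(x(\mu),0)$ attains the value $\mathcal L(x(\mu),\mu)$. By (1), $\operatorname{tr}Y=0$ forces $Y=0$, so no other pair attains it. ∎

The next lemma shows that regularity survives exponential weighting as long as $\theta>\rho$.

**Lemma 2.** *In the setting of Theorem 1, put $J=J(\hat x)$, fix a constraint $o$, and let $w_k=\theta^{\mathrm{dist}(o,k)}$. Every admissible $\mu$ supported on $\mathcal B$ satisfies*
$$\sum_kw_k^2\mu_k(JJ^\top\mu)_k\ge\beta\sum_kw_k^2\mu_k^2.$$

*Proof.* Only the component of $o$ contributes. On it, put $\nu_k=w_k\mu_k$ and $\chi_k=(-1)^{\mathrm{dist}(o,k)}$. If $(JJ^\top)_{kl}\ne0$, the distances from $o$ to $k$ and $l$ differ by at most one. Checking the two cases gives
$$\frac12\Big(\frac{w_k}{w_l}+\frac{w_l}{w_k}\Big)=\frac{(1+\theta)^2}{4\theta}-\frac{(1-\theta)^2}{4\theta}\chi_k\chi_l.$$
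By symmetry of $JJ^\top$, the left side of the claim equals
$$\frac{(1+\theta)^2}{4\theta}\|J^\top\nu\|_2^2-\frac{(1-\theta)^2}{4\theta}\|J^\top(\chi_k\nu_k)_k\|_2^2.$$
Apply the lower bound of Definition 4 to the admissible vector $\nu$, and the upper bound to $(\chi_k\nu_k)_k$. ∎

We now bound multipliers that satisfy only a one-sided form of complementarity. Write $\varepsilon'=\varepsilon(\hat x)+1/\eta$. Let $\mathcal M$ be the box of admissible vectors supported on $\mathcal B$ with $\|\mu\|_\infty\le\zeta/16$. By (5), $1/\eta\le\zeta/100$, so Lemma 1 applies throughout $\mathcal M$.

**Lemma 3.** *Under the hypotheses of Theorem 1, suppose that $\mu\in\mathcal M$ satisfies $\mu_kq_k(x(\mu))\ge0$ for all $k$. Then $\|\mu\|_\infty\le6\varepsilon'\sqrt Z/\beta<\zeta/16$.*

*Proof.* Put $x=x(\mu)$, $u=x-\hat x$ and $h=\|u\|_\infty$. By (6), $h\le\zeta/8$. Let $H$ have rows $(A_ku)^\top$. Its absolute row and column sums are at most $h$. Stationarity and Taylor's formula give
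$$2u=-(J+2H)^\top\mu-\nabla q_0(x)/\eta,\qquad q_k(x)=q_k(\hat x)+((J+H)u)_k.$$
Substitute the first identity into the second and multiply by $\mu_k$. We have
$$\mu_kq_k(x)\ge0,\qquad \mu_kq_k(\hat x)\le|\mu_k|\,\varepsilon(\hat x),\qquad \|(J+H)\nabla q_0(x)\|_\infty\le(1+h)(1+2h)\le3.$$
Hence
$$\mu_k\big((JJ^\top+R)\mu\big)_k\le3\varepsilon'|\mu_k|,\qquad R=2JH^\top+HJ^\top+2HH^\top. \tag{7}$$

The absolute row and column sums of $R$ are at most $3h+2h^2\le4h$. Moreover, $R_{kl}=0$ unless $k$ and $l$ are equal or adjacent. Take $w$ and $\nu$ as in Lemma 2. On the component of $o$, the matrix $(w_kR_{kl}/w_l)$ has spectral norm at most $4h/\theta\le\beta/2$.

Multiplying (7) by $w_k^2$, summing, and using Lemma 2, we obtain
$$\frac\beta2\|\nu\|_2^2\le3\varepsilon'\sum_kw_k|\nu_k|\le3\varepsilon'\sqrt Z\,\|\nu\|_2.$$
Thus $|\mu_o|\le\|\nu\|_2\le6\varepsilon'\sqrt Z/\beta\le0.06\,\zeta$. The constraint $o$ was arbitrary. ∎

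*Proof of Theorem 1.* The function $\psi(\mu)=\min_x\mathcal L(x,\mu)$ is smooth near $\mathcal M$, with $\partial_k\psi(\mu)=q_k(x(\mu))$. Let $\mu$ maximize $\psi$ over $\mathcal M$, and put $x=x(\mu)$.

Moving one coordinate of $\mu$ toward zero stays in $\mathcal M$. Hence $\mu_kq_k(x)\ge0$ for all $k$, and Lemma 3 gives $\|\mu\|_\infty<\zeta/16$. The size restriction in $\mathcal M$ is therefore inactive. The optimality conditions now say that $x$ satisfies every constraint in $\mathcal B$, with complementarity.

For $k\notin\mathcal B$ we have $q_k(x)<-\tau+h+h^2<0$, where $h=\|x-\hat x\|_\infty\le\tau/8$. So $x\in\mathcal F$, and Lemma 1 gives tightness. The distance bound follows from (6) and Lemma 3. ∎

Every $\mu\in\mathcal M$ satisfies
$$\max_{\mathcal M}\psi\ge\mathcal L(x^*,\mu)\ge\psi(\mu)+\tfrac12\|x^*-x(\mu)\|_2^2.$$
Since $\psi$ is concave and $\mathcal M$ is a box, the ellipsoid method computes $x^*$ to any number of digits in polynomial time.

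*Proof of Theorem 2.* Let $o$ attain the maximum in $Z_\Gamma(\rho)$, and take a breadth-first spanning tree rooted at $o$. Starting from the leaves, define
$$N_k=\Big(\sum_{l\text{ child of }k}G_l^2\Big)^{1/2},\qquad G_k=1+\rho N_k.$$
Since $G_k^2\ge1+\rho^2N_k^2$, induction gives $G_o^2\ge Z_\Gamma(\rho)$. For each vertex $k$, introduce a variable $z_k$ and the equation
$$z_k-\rho\sum_{l\text{ child of }k}\frac{G_l}{N_k}z_l+\frac1{G_o}=0,$$
adding $z_o^2$ to the left side at the root. The non-root equations force $z_k=-G_k/G_o$ for $k\ne o$. The root equation then reads $z_o^2+z_o+1=0$, which has no real solution.

The Jacobian at the origin is $I-\rho S$, where the rows of $S$ have disjoint supports and norm at most one. Its singular values lie in $[1-\rho,1+\rho]$, and $(1+\rho)/(1-\rho)=\kappa$. Dividing the equations by $1+\sqrt\Delta$ normalizes them. The violation at the origin is at most $1/G_o$. ∎

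*Proof of Theorem 3(a).* We may assume $g\le1/2$. Since $g>\gamma$, there is $\theta\in(\rho,1)$ with $\theta^2\lambda^{1-2g}<1$. A sphere of radius $t$ has at most $\min\{K\lambda^t,m\}\le(K\lambda^t)^{1-2g}m^{2g}$ vertices. Hence $Z_\Gamma(\theta)=O(m^{2g})$, and Theorem 1 gives the first assertion.

For the second, put $\delta=c\,m^{-g/2}$. On the cube $\|x-\hat x\|_\infty\le\delta$, each constraint differs from its linearization at $\hat x$ by at most $\delta^2$. The cube meets $\mathcal F$, so a linear program finds a point $\tilde x$ in it that violates the linearized constraints by at most $\delta^2$. Then $\varepsilon(\tilde x)\le2\delta^2$.

Fix $0<c_0\le\min\{\tau,s\}/4$ so small that $\kappa'=(\kappa s+2c_0)/(s-2c_0)$ still has exponent $\gamma$ below $g$. For $c\le c_0$, passing from $\hat x$ to $\tilde x$ changes each constraint value by at most $2c_0$. It changes the Jacobian by at most $2c_0$ in spectral norm. After all functions and $\eta$ are divided by two, $\tilde x$ is normalized and $(\tau/4,(s-2c_0)/2,\kappa')$-regular. The first assertion applies to $\tilde x$ once $c$ is small enough. ∎

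For the hardness result, we attach many small copies of a hard problem to the leaves of a tree. The copies barely affect the Jacobian, but the tree amplifies their total error.

*Proof of Theorem 3(b).* Choose integers $p\ge1$ and $B\ge2$ with
$$B\le\lambda^p,\qquad \rho^p\sqrt B>B^g.$$
Since $g<\gamma$, one can take $B=\lfloor\lambda^p\rfloor$ with $p$ large. If $\lambda$ is an integer, take $p=1$ and $B=\lambda$. Fix positive rationals $a_1<\rho$ and $a<\rho/\sqrt B$ such that $\sigma=a\,a_1^{p-1}$ satisfies
$$\sigma B>B^g. \tag{8}$$
Constants $C$ in this proof depend only on these choices.

We reduce from exact cover by 3-sets, which is NP-complete when every element lies in at most three sets [15, problem SP2]. We may assume that every element lies in some set.

*Step 1: one copy.* For $\delta>0$, form the following quadratic *terms*.

- Each set $i$ has a *selector* $u_iv_i+(u_i+v_i-\delta)^2+(u_i-y)^2$ with output $y$, together with the sign constraints $u_i\ge0$ and $v_i\ge0$.
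- Each set has two *splitters* $(y-y')^2+(y-y'')^2$, with input $y$ and outputs $y',y''$. In series, they turn the selector's output into three outputs, one for each element of the set.
- Each element has a *checker* $(\sum y-\delta)^2$, with one input $y$ for each set containing it.

All inputs and outputs are separate variables. Each output is joined to the input it feeds by a chain of $3p-1$ terms $(y_j-y_{j+1})^2$, using new intermediate variables. The terms in positions $p$ and $2p$ of a chain are called *taps*. Let $\ell$ be the number of taps.

Under the sign constraints every term is nonnegative. An exact cover gives an assignment in $\{0,\delta\}$ at which all terms vanish.

Conversely, put $\omega=1/(40p)$, and suppose that the sign constraints hold and the terms sum to at most $(\omega\delta)^2$. Then $\min\{u_i,v_i\}\le\omega\delta$ and $|u_i+v_i-\delta|\le\omega\delta$. So $u_i/\delta$ is within $2\omega$ of some $\xi_i\in\{0,1\}$. At most $9p$ squared differences separate $u_i$ from a checker input, so that input is within $11p\omega\delta$ of $\xi_i\delta$. For each element, the sum of the corresponding $\xi_i$ is then within $34p\omega<1$ of one. Hence $\xi$ is an exact cover.

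*Step 2: the tree.* Take the complete $B$-ary tree of height $h$, where $B^h\ge\ell$, and subdivide each edge into $p$ edges. Make $N=\lfloor B^h/\ell\rfloor$ copies of Step 1, and identify their taps with distinct leaves.

Call two terms adjacent if they share a variable. Attach the remaining terms to the tree by a breadth-first forest grown from the taps in this adjacency. Every term then has at most two children and lies at most $p$ levels below a tap.

Let $\pi_k$ be the term at vertex $k$, or zero if there is none. Put $\alpha_k=a_1$ at subdividing vertices and $\alpha_k=a$ elsewhere. The QCQP has objective zero, the sign constraints, and the equations
$$z_k-\alpha_k\sum_{l\text{ child of }k}z_l+\pi_k=0, \tag{9}$$
with $z_o^2$ added at the root $o$. We have $B^h\le m\le CB^h$. Choose $\delta$ to be a power of two in $[m^{-g/2}/2,\,m^{-g/2}]$, and let $\hat x=0$.

*Step 3: membership in the class.* Each variable occurs in at most two constraints. The sign constraints are pendant vertices of $\Gamma$, two for each selector. Without them, $\Gamma$ is obtained from a graph of maximum degree at most $B+1$ by subdividing each edge into $p$ edges. Its balls therefore have at most $CB^{t/p}\le C\lambda^t$ vertices. For $p=1$, its degree is at most $B+1$ even with the sign constraints included.

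The Jacobian of (9) with respect to $z$ at the origin is $I-S$. The rows of $S$ have disjoint supports, so
$$\|S\|_2\le\rho':=\max\{a_1,a\sqrt B\}<\rho.$$
The sign constraints contribute orthonormal rows on other variables. The gradients of the $\pi_k$ at the origin contribute a perturbation of norm at most $C\delta$. For large $h$, the full Jacobian thus has full row rank and singular values in $[1-\rho,1+\rho]$.

Also $\varepsilon(0)\le\delta^2\le m^{-g}$. Dividing all constraints by a fixed integer normalizes them and gives the required $s$.

*Step 4: correctness.* An exact cover gives a feasible point with $z=0$ and sup-norm $\delta$.

Conversely, take any feasible point and eliminate the non-root variables $z_k$ from (9). Each term enters the root equation with coefficient at least $\sigma^ha^p$. Therefore
$$\sigma^ha^p\sum_k\pi_k\le-z_o^2-z_o\le\tfrac14.$$
In some copy the terms sum to at most $C\ell(\sigma B)^{-h}$. On the other hand, $(\omega\delta)^2\ge B^{-gh}/C$. By (8), the first quantity is below the second for a suitable $h=O(\log\ell)$, so the reduction has polynomial size. By Step 1, in that copy $u/\delta$ is within $1/20$ of an exact cover.

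This proves the first assertion. A point within $m^{-g/2}/8\le\delta/4$ of $\mathcal F$ also reveals an exact cover, by rounding $u/\delta$ in each copy. This proves the second. ∎

### 3.3 Sequential penalization procedure

The procedure of [1] keeps $\eta$ fixed and moves the initial point.

> **Algorithm 1.** Given $x^{(0)}$, for $t=1,2,\dots$ let $(x^{(t)},Y^{(t)})$ be any solution of (4) with $\hat x=x^{(t-1)}$.

Suppose that $x^{(0)}$ satisfies the hypotheses of Theorem 1, and that all feasible points are normalized and regular with the same parameters. Then every round is tight with the same $\eta$, by induction. We now treat initial points that may be far from feasible.

**Definition 5 (Local QCQP).** The *interaction graph* has the variables and the constraints as vertices. A variable is joined to the constraints containing it, and variables $i,j$ are joined if $A_{0,ij}\ne0$. Let $f$ satisfy $\ln f(t)/t\to0$. The QCQP is *$f$-local* if:

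- every ball of radius $t$ in this graph has at most $f(t)$ vertices;
- the constraints include a positive multiple of $x_i^2-1\le0$ for every $i$;
- it is normalized at every point of $\Omega=[-1,1]^n$.

**Definition 6 (Consistency).** For $s\in(0,1]$, a point $x$ is *$s$-consistent* if, for every $e\in\mathbb R^m$ with $\|e\|_\infty\le s$, there is $v$ with $\|v\|_\infty\le1/s$ such that
$$q_k(x)+\nabla q_k(x)^\top v+e_k$$
is nonpositive for $k\in\mathcal I$ and zero for $k\in\mathcal E$.

**Theorem 4.** *For every $f$ and $s$ there are $\eta_0,T,C$ with the following property. Apply Algorithm 1 to a feasible $f$-local QCQP, with any $r\ge2$, any $\eta\ge\eta_0$ and any $x^{(0)}\in\Omega$. Suppose that $x^{(t)}$ is $s$-consistent for all $t\ge1$. Then every round $t\ge T$ is tight, the objective is nonincreasing from round $T$ on, and*
$$q_0(x^{(t)})\le q_0(x^{(0)})+C\eta\sum_k\varepsilon_k(x^{(0)})\qquad(t\ge T).$$
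*If $(x^{(0)},Y^{(0)})$ solves the unpenalized relaxation, then for $t\ge T$ also*
$$q_0(x^{(t)})\le\min_{\mathcal F}q_0+\eta\operatorname{tr}Y^{(0)}.$$

The usual descent argument uses one merit function, whose range is proportional to $n$. We instead construct a merit function of bounded range around every vertex.

*Proof.* Consider one round. Write $(x,Y)$ for its solution and $d=x^{(t-1)}-x$. The box constraints give $x\in\Omega$, $|Y_{ij}|\le1$ and $\|d\|_\infty\le2$.

*Step 1: optimality conditions.* Regard (4) as a smooth problem in $(x,Y)\in\mathbb R^n\times\mathcal C_r$. Robinson's constraint qualification asks that the linearized constraints remain solvable within this set under small perturbations. It holds by consistency, using the step $(v,-Y)$. Hence [16] there is an admissible $\mu$ with
$$J(x)^\top\mu=2d-\nabla q_0(x)/\eta,\qquad \mu_k\big(q_k(x)+\langle A_k,Y\rangle\big)=0, \tag{10}$$
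such that $\langle\Lambda,\cdot\rangle$ is nonnegative on $\mathcal C_r$ and zero at $Y$. The function $D\mapsto\langle\Lambda,DYD\rangle$ on diagonal matrices is thus minimized at $I$. This gives $(\Lambda Y)_{ii}=0$ for all $i$.

*Step 2: weighted identities.* Fix a vertex $o$ of the interaction graph and $\alpha\in(0,1]$. Give each vertex $a$ the weight $w_a=e^{-\alpha\,\mathrm{dist}(o,a)}$. The total weight is at most $\Sigma_\alpha=\sum_tf(t)e^{-\alpha t}<\infty$. Put
$$E=\sum_iw_iY_{ii},\qquad D=\sum_iw_id_i^2.$$
Write $[v]_k=\max|v_i|$ and $[Y]_k=\max Y_{ii}$, the maxima being over the variables of constraint $k$.

If $i,j$ occur in constraint $k$, both $w_i$ and $\sqrt{w_iw_j}$ differ from $w_k$ by at most $2\alpha w_k$. Replace $w_k$ by $w_i$, and use $(\Lambda Y)_{ii}=0$ and (10). For every vector $v$, this gives
$$\Big|\sum_kw_k\mu_k\langle A_k,Y\rangle+E\Big|\le2\alpha\sum_kw_k|\mu_k|[Y]_k+\frac{\Sigma_\alpha}\eta, \tag{11}$$
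$$\Big|\sum_kw_k\mu_k\nabla q_k(x)^\top v-2\sum_iw_id_iv_i\Big|\le2\alpha\sum_kw_k|\mu_k|[v]_k+\frac{\Sigma_\alpha\|v\|_\infty}\eta. \tag{12}$$
For $U\in\mathcal C_r$, the matrix $(\sqrt{w_iw_j}\,U_{ij})$ lies in $\mathcal C_r$, so its inner product with $\Lambda$ is nonnegative. Replacing $w_k$ by $\sqrt{w_iw_j}$ therefore gives
$$\sum_kw_k\mu_k\langle A_k,U\rangle\ge-\Big(1+\frac1\eta\Big)\sum_iw_iU_{ii}-2\alpha\sum_kw_k|\mu_k|[U]_k. \tag{13}$$

*Step 3: the step controls $\mu$ and $Y$.* Apply consistency with $e_k=s\operatorname{sgn}\mu_k$, multiply by $w_k\mu_k$, and sum. By (10),
$$s\sum_kw_k|\mu_k|\le\sum_kw_k\mu_k\big(\langle A_k,Y\rangle-\nabla q_k(x)^\top v\big).$$
Take $\alpha=\alpha_1:=s^2/8$. Then (11) and (12) yield
$$\frac s2\sum_kw_k|\mu_k|+E\le\frac2s\Big(\sum_iw_i|d_i|+\frac{\Sigma_{\alpha_1}}\eta\Big).$$
This holds for every center $o$. From now on $\eta\ge1$, and constants depend only on $f$ and $s$. Define
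$$P(a)=\sum_ie^{-\alpha_1\mathrm{dist}(a,i)}d_i^2+\frac1\eta.$$
The Cauchy–Schwarz inequality gives
$$\mu_k^2+[Y]_k^2+[d]_k^2\le CP(k),\qquad Y_{ii}^2\le CP(i). \tag{14}$$
In particular, $\|\mu\|_\infty\le C$.

Now take weights with $\alpha\le\alpha_1/2$. Since $w_a\le w_ie^{\alpha\,\mathrm{dist}(a,i)}$,
$$\sum_aw_aP(a)\le\Sigma_{\alpha_1/2}\,D+\Sigma_\alpha/\eta. \tag{15}$$
The coefficient of $D$ in (15) does not depend on $\alpha$.

*Step 4: local descent.* Let $t\ge2$, put $\hat Y=Y^{(t-1)}$, and index $E$ and $D$ by the round. The previous solution satisfies (3). Subtracting the complementarity relation in (10) gives
$$\mu_k\big(\nabla q_k(x)^\top d+\langle A_k,dd^\top+\hat Y\rangle-\langle A_k,Y\rangle\big)\le0.$$
Multiply by $w_k$ and sum. Apply (11), then (12) with $v=d$, and (13) with $U=dd^\top+\hat Y$. The result is
$$E_t+D_t-E_{t-1}\le2\alpha\sum_kw_k|\mu_k|\big(3[d]_k+[Y]_k+[\hat Y]_k\big)+\frac{8\Sigma_\alpha}\eta.$$
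By (14) and (15) for rounds $t$ and $t-1$, the right side is at most
$$C_1\alpha(D_t+D_{t-1})+C_1\Sigma_\alpha/\eta,$$
with $C_1$ independent of $\alpha$. Fix $\alpha\le\alpha_1/2$ with $C_1\alpha\le1/4$, and put $F_t=E_t+D_t/4$. Then
$$F_t\le F_{t-1}-D_t/2+C/\eta.$$
Also, (14), (15) and $D_t\le4\Sigma_\alpha$ give $F_t^2\le C(D_t+1/\eta)$. So for some $c_2,C_2>0$,
$$F_t+c_2F_t^2\le F_{t-1}+C_2/\eta,\qquad F_1\le2\Sigma_\alpha. \tag{16}$$

*Step 5: tightness.* Let $\xi>0$ and $\eta\ge2C_2/(c_2\xi^2)$. By (16), $F_t>\xi$ implies $F_{t-1}\ge F_t+c_2\xi^2/2$. Iterating backward shows that $F_t\le\xi$ for all $t\ge T$, where $T$ depends only on $f,s,\xi$.

This holds for every center, so $\|d\|_\infty^2\le4\xi$. By (14), $\|\mu\|_\infty^2\le C(\xi+1/\eta)$. Fix $\xi$ and then $\eta_0$ so that $\|\mu\|_\infty+1/\eta\le1/2$. Now (6) and $\langle\Lambda,Y\rangle=0$ force $Y=0$. Lemma 1 and (10) give tightness.

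*Step 6: the objective.* Let $V_t$ be the optimal value of round $t$. Using the solution of round $t$ in round $t+1$ gives
$$V_{t+1}\le q_0(x^{(t)})+\langle A_0,Y^{(t)}\rangle+\eta\operatorname{tr}Y^{(t)}\le V_t.$$
So $q_0(x^{(t)})$ is nonincreasing and at most $V_1$ for $t\ge T$.

In round one, $\Lambda\succeq0$, and by (10) the point $x^{(1)}$ minimizes $\mathcal L(\cdot,\mu)$. Hence
$$V_1=\eta\mathcal L(x^{(1)},\mu)\le\eta\mathcal L(x^{(0)},\mu)\le q_0(x^{(0)})+C\eta\sum_k\varepsilon_k(x^{(0)}).$$
For the last assertion, bound $V_1$ by the value of (4) at $(x^{(0)},Y^{(0)})$. ∎

**Example 1.** Consider the bilinear system
$$z_{j+1}=z_j/2+z_ju_j/8,\qquad z_j^2\le1,\qquad u_j^2\le1,$$
with arbitrary quadratic stage costs having bounded coefficients. Linearize at any point of $\Omega$, and perturb each constraint by at most $1/16$. Choose $u'=0$ and $z_1'=0$. The linearized dynamics give $|z'_{j+1}|\le\frac58|z'_j|+\frac3{16}$, so $|z'_j|\le1/2$ for all $j$. By convexity, the linearized bounds then hold with slack at least $3/4$.

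After normalization, every point of $\Omega$ is therefore $s$-consistent for a fixed $s$. Algorithm 1 reaches feasibility from every starting point in $\Omega$, with $\eta$ and the number of rounds independent of the horizon.

## 4 Near-global optimality

A constant tolerance allows the initial point to be assembled from independent pieces on a fixed grid. This gives a guarantee on the objective that needs regularity only at nearly feasible points.

For $x^0\in\mathcal F$, let $\mathcal F_L(x^0)$ be the set of points joined to $x^0$ by a path in $\mathcal F$ of sup-norm length at most $L$. All variables may move at once along such a path. For example, if $\mathcal F\subseteq\Omega$ is star-shaped, then $\mathcal F_4(x^0)=\mathcal F$.

**Theorem 5.** *Fix $f,\tau,s,\kappa,L$ and $\epsilon>0$. Consider an $f$-local QCQP in which every $x\in\Omega$ with $\varepsilon(x)\le\tau$ is $(\tau,s,\kappa)$-regular. Given $x^0\in\mathcal F$, one can compute an initial point in $O(n)$ arithmetic operations such that, for an $\eta$ independent of $n$, the penalization is tight for every $r\ge2$ and*
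$$q_0(x^*)\le\inf_{\mathcal F_L(x^0)}q_0+\epsilon n.$$

*Proof.* Let $\xi,\xi'>0$ be small constants, chosen below.

We first decompose the interaction graph by ball growing. In the remaining graph, pick a vertex and the least $t$ for which its balls satisfy $|B(t+1)|\le(1+\xi')|B(t)|$. Subexponential growth bounds $t$ in terms of $f$ and $\xi'$. Put $B(t+1)\setminus B(t)$ into a set $S$, delete $B(t+1)$, and repeat. In the end,
$$|S|\le\xi'(n+m)\le\xi'f(1)\,n,$$
and removing $S$ leaves components of bounded size.

Call $x\in\Omega$ a *candidate* if $x-x^0\in\xi\mathbb Z^n$, $\varepsilon(x)\le3\xi$, and $x_i=x_i^0$ whenever $\mathrm{dist}(i,S)\le1$. The point $x^0$ is a candidate. No constraint or objective term couples free variables from different components. So enumeration in each component finds a candidate $\hat x$ of least objective value in $O(n)$ operations.

Let $x^1\in\mathcal F_L(x^0)$. Parametrize its path as a map $\varphi:[0,\infty]\to\mathcal F$ that is $1$-Lipschitz in the sup norm, starts at $x^0$, and equals $x^1$ from time $L$ on. Define
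$$y_i=\varphi_i\big(\xi\max\{\mathrm{dist}(i,S)-1,0\}\big).$$
Obtain $\tilde y$ by rounding each $y_i-x_i^0$ toward zero to a multiple of $\xi$.

The variables of one constraint are at distance at most two from each other. On them, $\tilde y$ is therefore within $3\xi$ of a single feasible point of the path. Normalization gives $\varepsilon(\tilde y)\le3\xi$, so $\tilde y$ is a candidate.

We have $y_i=x_i^1$ for all but $|S|\,f(\lceil L/\xi\rceil+1)$ indices. Choose $\xi'$ so that this number is at most $\xi n$. Then $\|\tilde y-x^1\|_1\le3\xi n$, and hence
$$q_0(\hat x)\le q_0(\tilde y)\le q_0(x^1)+3\xi n.$$

Finally, fix $\theta\in(\rho,1)$. We have $Z_\Gamma(\theta)\le\bar Z:=\sum_tf(2t)\theta^{2t}<\infty$. For small $\xi$, Theorem 1 applies to $\hat x$ with $\eta=1/\xi$. It gives tightness and
$$q_0(x^*)\le q_0(\hat x)+28\,\xi n\sqrt{\bar Z}/\beta.$$
Choosing $\xi$ small in terms of $\epsilon$ completes the proof. ∎

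## 5 Conclusions

For sparse QCQPs, the error per constraint that can be repaired is governed by the growth of the dependency graph and the condition number of the Jacobian. It is independent of the problem size when $\lambda\rho^2<1$, and it decays with exponent $\gamma$ when $\lambda\rho^2>1$. The penalized $2\times2$ SDP attains this threshold and exponent. Unless P = NP, no stronger polynomial-time relaxation or other algorithm improves them. On graphs of subexponential growth, the penalty parameter and the number of rounds can also be chosen independently of the size.

The constants have not been optimized, and the enumeration in Theorem 5 is not intended as a practical method. The results require uniform conditioning. They also give no size-independent bound when some variables occur in nearly all constraints, as the system matrices do in the identification experiment of [1]. That case remains open.
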